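# The exact price of weak correlation in linear discriminant analysis with a sparse whitened mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrimination of two Gaussian laws on $\mathbb R^p$ from $n\le p$ observations, when the whitened mean difference $C^{-1/2}(\mu_1-\mu_0)$ has fixed norm $\Delta$ and at most $s$ nonzero entries. For diagonal $C$, Girard obtained the excess risk $O(s\log p/n)$. We let the variances be arbitrary and the correlation matrix lie within $\varepsilon$ of the identity in operator norm. If $\varepsilon\to0$, $s\log p/n\to0$ and $\varepsilon\log s$ stays bounded, the minimax error is
$$\Phi\Big(-\frac\Delta2\cos\lambda\Big)+o(1),\qquad \lambda=\min\Big\{\frac\pi2,\ \frac\varepsilon\pi\log\min\Big(s,\frac pn\Big)\Big\}.$$
Thus, when $s$ and $p/n$ diverge, a vanishing amount of correlation can reduce every rule to random guessing. The lower bound is nonasymptotic and holds even if the whitened mean difference and the variances are known. It uses variances spread over many orders of magnitude. The thresholded independence rule attains the limit when $p\ge ns$. Where it does not, the limit is attained by first decorrelating features of neighbouring variances.

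## 1. Introduction

In binary Gaussian classification, an observation $X\in\mathbb R^p$ is drawn with equal probabilities from $P_0=\mathcal N(\mu_0,C)$ or $P_1=\mathcal N(\mu_1,C)$, where $C$ is positive definite. A rule $g:\mathbb R^p\to\{0,1\}$ has error
$$\mathcal C(g)=\tfrac12P_0(g(X)=1)+\tfrac12P_1(g(X)=0).$$
Put
$$m=\mu_1-\mu_0,\qquad \theta=C^{-1/2}m,\qquad \Delta=\|\theta\|,$$
where $C^{1/2}$ is the positive definite square root. The Bayes rule is linear with normal vector $C^{-1}m$, and its error is $\mathcal C^*=\Phi(-\Delta/2)$, where $\Phi$ is the standard normal distribution function. The parameters are unknown. An empirical rule $\hat g$ is built from $n/2$ independent observations of each class. Throughout, $n$ is even, $p\ge n\ge4$, and $\Delta>0$ is fixed.

Girard [12] argued that the sparsity assumption should be placed on $\theta$. For diagonal $C$ with arbitrary unknown variances, he showed that feature selection by thresholding has excess risk $O(s\log p/n)$ when $\theta$ is $s$-sparse and $\log p\ll\sqrt n$. He left nondiagonal $C$ to future work. We ask how far from diagonal $C$ can be before this result fails, and what the best rule achieves after that.

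We use the following notation. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\angle(x,y)\in[0,\pi]$ is the Euclidean angle. The letter $c$ denotes positive constants that depend at most on $\Delta$ and may change from line to line. We write $\sigma_i^2=C_{ii}$ and call $\lfloor\log\sigma_i\rfloor$ the *scale* of feature $i$. For integers $1\le N\le s\le p$ and $0\le\varepsilon\le1/4$, let $\Omega(s,N,\varepsilon)$ be the set of pairs $(P_0,P_1)$ with $\|\theta\|=\Delta$ such that

1. $\theta$ has at most $s$ nonzero entries, which lie in at most $N$ scales;
2. the correlation matrix of $C$ satisfies $\|\mathrm{Corr}(C)-I\|\le\varepsilon$.

The choice $N=s$ leaves the variances free, and $\Omega(s,s,0)$ is the sparse model of [12]. Finally, set
$$\Psi(\lambda)=\Phi\Big(-\frac\Delta2\cos\min\{\lambda,\pi/2\}\Big),$$
so that $\Psi(0)=\mathcal C^*$ and $\Psi(\lambda)=1/2$ for $\lambda\ge\pi/2$.

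The main result is Theorem 3.1. If $\varepsilon\to0$, $s\log p/n\to0$ and $\varepsilon\log N$ stays bounded, then
$$\inf_{\hat g}\sup_{\Omega(s,N,\varepsilon)}\mathbb E\,\mathcal C(\hat g)=\Psi\Big(\frac\varepsilon\pi\log\min\Big(N,\frac pn\Big)\Big)+o(1).$$
The transition to random guessing occurs at $\varepsilon\log\min(N,p/n)=\pi^2/2$.

Earlier work suggests that weak correlation should be harmless. When the means can be estimated consistently, the bound of Bickel and Levina [3] shows that ignoring it costs $O(\varepsilon^2)$. Sparse mean differences are treated in [11, 16] and sparse normal vectors $C^{-1}m$ in [5]. For the latter, Cai and Zhang [6] proved that $s\log p/n$ is the minimax rate when $C$ has a bounded condition number. Closest to our setting, Chen and Tang [7] prove consistency for sparse $\theta$ when $C$ is a multiple of the identity plus incoherent spikes. These results do not cover nondiagonal covariances whose variances range over many scales, and we know of no earlier lower bound of the present kind.

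Our proofs rest on Theorem 5.1, which determines, up to $O(\varepsilon)$, the largest angle by which whitening can turn a sparse signal. The logarithm comes from triangular truncation, whose norm is asymptotic to $\pi^{-1}$ times the logarithm of the dimension [1]. Its effect on perturbation bounds is known for Cholesky factors [9, 10] and for square roots [15]. Our extremal matrix is modelled on the classical Wiener–Hopf factor of a symbol with a jump [4], and our prior is a hypercube in the manner of Assouad [2]. What we add is to follow the rotation up to a right angle, with the number of scales in place of the dimension, and to determine how much of it can be undone from data.

Section 2 gives the lower bound. Section 3 defines two procedures and states the matching upper bounds. Section 4 concludes. Theorem 5.1 and all proofs are in Section 5.

## 2. Inconsistency of every procedure when the covariance is only nearly diagonal

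The following bound applies to all empirical rules, including nonlinear and randomized ones.

**Proposition 2.1.** *Let $N_*=\min(N,p/n)$ and $\lambda_*=\min\{\pi/2,(\varepsilon/\pi)\log N_*\}$. Then*
$$\inf_{\hat g}\sup_{\Omega(s,N,\varepsilon)}\mathbb E\,\mathcal C(\hat g)\ \ge\ \Psi(\lambda_*)-c\,\varepsilon(\lambda_*+\varepsilon).$$
*The bound already holds on a subfamily in which $\theta$, the variances and $\mu_0+\mu_1$ are fixed.*

**General comments.** The classes increase with $\varepsilon$. So if $\varepsilon\log N_*\ge\pi^2/2$, we may apply the proposition at $\pi^2/(2\log N_*)$ and obtain
$$\inf_{\hat g}\sup_{\Omega(s,N,\varepsilon)}\mathbb E\,\mathcal C(\hat g)\ge\frac12-\frac c{\log N_*}.$$
For any fixed $\varepsilon>0$, the minimax error over $\Omega(s,s,\varepsilon)$ therefore tends to $1/2$ as soon as $s\to\infty$ and $p/n\to\infty$, however slowly.

On $[0,\pi/2]$, the difference $\Psi(\lambda)-\Psi(0)$ is of order $\lambda^2$. Hence there is $N_0=N_0(\Delta)$ such that, for $N_*\ge N_0$,
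$$\inf_{\hat g}\sup_{\Omega(s,N,\varepsilon)}\mathbb E[\mathcal C(\hat g)-\mathcal C^*]\ge c^{-1}\min\{1,\varepsilon^2\log^2N_*\}.\tag{2.1}$$

**Structural assumption.** For diagonal $C$, the vectors $m$, $C^{-1/2}m$ and $C^{-1}m$ have the same support. Under weak correlation the three sparsity assumptions behave differently. If $m$ or $C^{-1}m$ is $s$-sparse, Lemma 5.2 with $\lambda=0$ shows that Procedure 1 below has excess risk $O(\varepsilon^2+s\log p/n)$, whatever the variances. Only the intermediate assumption is unstable.

The reason is that $\theta$ depends on the units in which the features are measured (see [14] for a comparison of whitening transformations). The effect requires many scales. If $\max_i\sigma_i/\min_i\sigma_i\le e^k$, there are at most $k+2$ scales, and our example with $k$ scales has ratio at most $e^k$. Apart from its variances the example is mild: the features that carry $\theta$ are mutually independent within each class, and every pairwise correlation is at most $\varepsilon/\sqrt{n-1}$ in absolute value.

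## 3. Exact limiting risk of thresholded discrimination rules

Let $\bar\mu_0,\bar\mu_1$ be the empirical means, and put $\bar m=\bar\mu_1-\bar\mu_0$ and $\bar\mu=(\bar\mu_0+\bar\mu_1)/2$. Let $\hat C$ be the unbiased pooled covariance, and put $\hat\sigma_i^2=\hat C_{ii}$, $\hat D=\mathrm{diag}(\hat\sigma_i)$ and $\hat R=\hat D^{-1}\hat C\hat D^{-1}$. The statistics $\bar m$, $\bar\mu$ and $\hat C$ are independent.

Let $\mathcal P$ be an ordered partition of the coordinates into blocks, and let $R$ be positive definite. The *block Cholesky factor* $U_{\mathcal P}(R)$ is the unique block upper triangular matrix $U$ with symmetric positive definite diagonal blocks such that $UU^\top=R$.

**Definition of procedures.** Given an invertible matrix $L$ computed from $\hat C$, put
$$\hat\nu_i=(L\bar m)_i\,\mathbf 1\{|(L\bar m)_i|>\tau\},\qquad \tau=10\sqrt{\frac{\log p}n},\qquad g_L(x)=\mathbf 1\{\langle\hat\nu,L(x-\bar\mu)\rangle\ge0\}.$$

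*Procedure 1: universal thresholding.* The rule $g^U$ takes $L=\hat D^{-1}$. It is the first procedure of [12], with a larger constant in the threshold and without sample splitting.

*Procedure 2: thresholding after blockwise decorrelation.* Let $w=\lceil n\varepsilon^4\rceil$.

1. Partition the features according to their estimated scales $\lfloor\log\hat\sigma_i\rfloor$, in increasing order. Call this partition $\mathcal P$.
2. Run through the blocks of $\mathcal P$ in order. Add each block to the current group if the group then has at most $w$ features, and start a new group with it otherwise. Call the partition into groups $\mathcal Q$.
3. For a group $G$ made of one block, put $\hat U_G=I$. For any other group, let $\hat U_G$ be the block Cholesky factor of $\hat R_{GG}$ for the blocks of $\mathcal P$ inside $G$.

The rule $g^B$ takes $L=\hat U^{-1}\hat D^{-1}$, where $\hat U$ is block diagonal with blocks $\hat U_G$. Both rules run in polynomial time, and neither uses $s$, $N$ or $\Delta$.

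**Theoretical result and comments.**

**Theorem 3.1.**

1. *Let $\lambda=\min\{\pi/2,(\varepsilon/\pi)\log N\}$ and $\delta=\varepsilon(\lambda+\varepsilon)+s\log p/n$. Then*
$$\sup_{\Omega(s,N,\varepsilon)}\mathbb E\,\mathcal C(g^U)\le\Psi(\lambda)+c\min\Big\{\frac\delta{\cos\lambda},\sqrt\delta\Big\}.$$

2. *Let $n\to\infty$ with $p\ge n$, $\varepsilon\to0$, $s\log p/n\to0$ and*
$$\frac\varepsilon\pi\log N\to\lambda_1\in[0,\infty),\qquad\frac\varepsilon\pi\log\frac pn\to\lambda_2\in[0,\infty].$$
*Then, with suprema over $\Omega(s,N,\varepsilon)$,*
$$\inf_{\hat g}\sup\mathbb E\,\mathcal C(\hat g)\to\Psi(\min\{\lambda_1,\lambda_2\}),\qquad \sup\mathbb E\,\mathcal C(g^U)\to\Psi(\lambda_1).$$
*If $\lambda_2<\lambda_1$, then $\sup\mathbb E\,\mathcal C(g^B)\to\Psi(\lambda_2)$.*

3. *Fix $0<q<2$. Point 2, with $N=s$, remains true when the condition that $\theta$ is $s$-sparse is replaced by $\|\theta\|_q\le\Delta s^{1/q-1/2}$.*

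*Comments about point 1.* Suppose that $p\ge nN$, $N\ge N_0$ and $s\log p/n\to0$. By point 1 and (2.1), some rule has excess risk $O(s\log p/n)$ uniformly over $\Omega(s,N,\varepsilon)$ if and only if
$$\varepsilon=O\Big(\frac1{\log N}\sqrt{\frac{s\log p}n}\Big).$$
This is how far the fast rate of [12] extends beyond diagonal covariances.

*Comments about points 2 and 3.* The formula in the introduction follows from point 2 by passing to subsequences. As an example, take $s=N\sim n^a$ with $0<a<1$, $p\sim n^{1+b}$ with $b>0$, and $\varepsilon=\kappa/\log n$. The minimax error tends to $\Psi(\kappa\min(a,b)/\pi)$, while the worst error of the independence rule tends to $\Psi(\kappa a/\pi)$. When $b\ge a$, estimating correlations gains nothing in the limit. When $b<a$, the rule $g^B$ can be close to the Bayes error while $g^U$ does no better than guessing. Point 3 treats the $\ell^q$ balls considered in [12].

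## 4. Conclusions

Sparsity of the whitened mean difference is not stable under weak correlation. Correlation of size $\varepsilon$ can turn a signal spread over $N$ scales by the angle $(\varepsilon/\pi)\log N$, into directions that no feature selection detects. In the regime of Theorem 3.1, the data allow this angle to be reduced to $(\varepsilon/\pi)\log\min(N,p/n)$ and no further. We have not determined the limit when $\varepsilon\log N\to\infty$ while $\varepsilon\log(p/n)$ tends to a value below $\pi^2/2$, and our guarantee for Procedure 2 is only asymptotic.

## 5. Proofs

### 5.1 Fundamental theorem

If $C=DRD$ with $D$ diagonal, the standardized mean difference is $D^{-1}m=A\theta$, where
$$A=A(D,R)=D^{-1}(DRD)^{1/2},\qquad AA^\top=R.$$
A vector *meets* a block of a partition if it has a nonzero entry in it. We write $X_{ab}$ for the submatrix of $X$ with rows in block $a$ and columns in block $b$. Error terms for matrices are in operator norm. The constants in this subsection are universal.

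**Theorem 5.1.** *Let $D=\mathrm{diag}(d_i)$ with $d_i>0$, and let $R$ be symmetric with $\|R-I\|\le\varepsilon\le1/2$. Let $\mathcal P$ be the partition by increasing values of $\lfloor\log d_i\rfloor$, and let $A=A(D,R)$.*

1. *We have $\|A-U_{\mathcal P}(R)\|\le c\varepsilon$.*
2. *If $x\ne0$ meets at most $N$ blocks of $\mathcal P$, then $\angle(Ax,x)\le(\varepsilon/\pi)\log N+c\varepsilon$.*
3. *Let $k\ge1$ and $0\le\eta\le1/4$ satisfy $\lambda:=(\eta/\pi)\log k\le\pi/2$. Let $B$ be the $k\times k$ matrix with zero diagonal and $B_{ij}=1/(\pi(i-j))$ for $i\neq j$. Put $u=k^{-1/2}(1,\dots,1)$ and*
$$D_0=\mathrm{diag}(e,\dots,e^k,e,\dots,e^k),\qquad R_0=\begin{pmatrix}I&\eta B^\top\\ \eta B&I+\eta^2BB^\top\end{pmatrix}.$$
*Then $\|B\|\le1$, $\|R_0-I\|\le\eta+\eta^2$, and*
$$\|A(D_0,R_0)(u,0)-(u\cos\lambda,-u\sin\lambda)\|\le c\eta.$$

**Comments.** Point 1 says that symmetric whitening is Cholesky whitening in the order of the variances, up to an error that does not depend on the dimension. Point 3 shows that point 2 is sharp, and that the signal can be turned almost entirely out of its own support.

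We also use the following properties of block Cholesky factors. The logarithmic bound (5.2) is of the type found in [9, 10].

**Lemma 5.1.** *Let $R,R'$ be symmetric and within $\varepsilon\le1/2$ of $I$. Let $\mathcal P$ be any ordered partition, and put $U=U_{\mathcal P}(R)$.*

*(a) Every block satisfies $\|(U-I)_{ab}\|\le2\varepsilon$.*

*(b) If $\mathcal Q$ is obtained by merging consecutive blocks of $\mathcal P$, then $U=U_{\mathcal Q}(R)Q$, where $Q$ is orthogonal and block diagonal for $\mathcal Q$. It is the identity on every block that was not merged.*

*(c) If $x\neq0$ meets at most $N$ blocks, then*
$$\angle(Ux,x)\le(\varepsilon/\pi)\log N+c\varepsilon,\tag{5.1}$$
$$\|(U_{\mathcal P}(R)-U_{\mathcal P}(R'))x\|\le c\log(2N)\|R-R'\|\,\|x\|.\tag{5.2}$$

Two elementary facts are used without further mention. First, $\angle(x,y)\le\pi\|x-y\|/\|y\|$. Second, a matrix with singular values in $[1-\eta,1+\eta]$, where $\eta\le1/2$, changes the angle between two vectors by at most $c\eta$. The second follows from the first and the polar decomposition.

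### 5.2 Proof of Theorem 3.1

The minimax lower bound in point 2 follows from Proposition 2.1, and the lower bound for $g^U$ is proved in Section 5.5. Here we prove the upper bounds, in four steps.

We use the following estimate [8, Theorem II.13]. For $r\le n-2$, with probability at least $1-2e^{-t^2/2}$, all singular values of an $(n-2)\times r$ standard Gaussian matrix lie in
$$\big[\sqrt{n-2}-\sqrt r-t,\ \sqrt{n-2}+\sqrt r+t\big].\tag{5.3}$$

**Step 1: thresholding a partly sparse vector.**

**Lemma 5.2.** *Fix $L$, and put $\Sigma=LCL^\top$ and $\nu=Lm$. Let $0\le\lambda\le\pi/2$ and $0\le\eta\le1/2$. Suppose that $\|\Sigma-I\|\le\eta$, and that $\|\nu_{S^c}\|\le(\sin\lambda+\eta)\|\nu\|$ for some set $S$ of at most $s$ coordinates. Then*
$$\mathbb E\,\mathcal C(g_L)\le\Psi(\lambda)+c\min\Big\{\frac\rho{\cos\lambda},\sqrt\rho\Big\},\qquad\rho=\eta(\lambda+\eta)+\frac{\lambda^2}{\log p}+\frac{s\log p}n.$$

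*Proof.* Let $\alpha=\angle(\Sigma^{1/2}\hat\nu,\Sigma^{-1/2}\nu)$, with $\alpha=\pi/2$ if $\hat\nu=0$. For a test observation $X$, the vector $X-\bar\mu$ has law $\mathcal N(\pm m/2,(1+1/n)C)$ and is independent of $\bar m$. Since $\|\Sigma^{-1/2}\nu\|=\Delta$,
$$\mathbb E[\mathcal C(g_L)\mid\bar m]=\Phi\Big(-\frac{\Delta\cos\alpha}{2\sqrt{1+1/n}}\Big).\tag{5.4}$$

The coordinates of $z=L\bar m-\nu$ are centred Gaussian with variance at most $6/n$. So the event $\mathcal E=\{\|z\|_\infty\le\tau/2\}$ has probability at least $1-2/p$. On $\mathcal E$, the selected coordinates belong to the deterministic set
$$I^*=\{i:|\nu_i|\ge\tau/2\}$$
and satisfy $\hat\nu_i\nu_i\ge0$, so that $\alpha\le\pi/2$. The discarded coordinates satisfy $|\nu_i|\le3\tau/2$. Hence, on $\mathcal E$,
$$\|\hat\nu-\nu\|^2\le\|\nu_{S^c}\|^2+r,\qquad r=\|z_{I^*}\|^2+9s\tau^2/4.$$
We have $|I^*|\le s+4\|\nu_{S^c}\|^2/\tau^2$ and $\Delta^2/2\le\|\nu\|^2\le3\Delta^2/2$. Therefore $\mathbb Er\le c\rho$.

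Next, $\sin\alpha\le\|\hat\nu-\nu\|/\|\nu\|+c\eta$. Squaring gives, on $\mathcal E$,
$$\sin^2\alpha\le\sin^2\lambda+r',\qquad r'=c\big(r+\eta(\lambda+\eta)\big).$$
Since $\alpha\le\pi/2$ on this event,
$$\cos\alpha\ge\sqrt{(\cos^2\lambda-r')_+}\ge\cos\lambda-\min\{r'/\cos\lambda,\sqrt{r'}\}.$$
Insert this in (5.4) and apply Jensen's inequality to the minimum, which is concave in $r'$. The factor $\sqrt{1+1/n}$ and the event $\mathcal E^c$ cost at most $c/n$, which is absorbed. ∎

**Step 2: the universal procedure.** Put $\gamma=\sqrt{\log p/n}$ and $D=\mathrm{diag}(\sigma_i)$. We may assume that $\delta$, and hence $\varepsilon$ and $\gamma$, are below a small constant, since otherwise point 1 is trivial. By (5.3) with $r=1$ and $t=2\sqrt{\log p}$, with probability at least $1-2/p$,
$$\|\hat D^{-1}D-I\|\le c\gamma.\tag{5.5}$$
Condition on a value of $\hat C$ that satisfies (5.5), and take $L=\hat D^{-1}$. Then $\|\Sigma-I\|\le c(\varepsilon+\gamma)$. For every $x\ne0$ supported in at most $N$ scales, point 2 of Theorem 5.1 gives
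$$\angle(LC^{1/2}x,x)\le\frac\varepsilon\pi\log N+c(\varepsilon+\gamma).\tag{5.6}$$
Taking $x=\theta$, we see that Lemma 5.2 applies with $S$ the support of $\theta$ and $\eta=c(\varepsilon+\gamma)$. Finally,
$$\lambda^2/\log p\le\varepsilon\lambda,\qquad \gamma\lambda\le\varepsilon\gamma\log N\le\varepsilon^2+s\gamma^2.$$
So $\rho\le c\delta$. This proves point 1, and with it the upper bound for $g^U$ in point 2.

**Step 3: the blockwise procedure.** Assume $\lambda_2<\lambda_1<\infty$. All estimates in this step are uniform over the class. For large $n$ we have $p/n\le N\le n$, and $\varepsilon$ is of order $1/\log N$. Consequently
$$w\to\infty,\qquad\gamma=o(\varepsilon^2),\qquad\frac wn\log\frac{ep}w=O(\varepsilon^3).$$
Put $R=\hat D^{-1}C\hat D^{-1}$. There are at most $(ep/w)^w$ sets of $w$ features. Apply (5.3) to each of them with $t^2=4w\log(ep/w)$, and use (5.5). With probability tending to one, (5.5) holds and
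$$\|R-I\|\le\varepsilon+o(\varepsilon^2),\qquad\max_{|G|\le w}\|(\hat R-R)_{GG}\|=O(\varepsilon^{3/2}).\tag{5.7}$$
Condition on such a value of $\hat C$.

Let $x$ be a unit vector supported in at most $N$ true scales. By (5.5), it meets at most $3N$ blocks of the estimated partition $\mathcal P$. Put $A=\hat D^{-1}C^{1/2}=A(\hat D,R)$ and $U=U_{\mathcal P}(R)$. By point 1 of Theorem 5.1 and Lemma 5.1(b),
$$A=U+O(\varepsilon),\qquad U=U_{\mathcal Q}(R)Q.$$

We claim that $\|(Q-\hat U)x\|=O(\varepsilon^{1/2})$. On a group made of one block, both matrices are the identity. For any other group $G$, let $G'$ be the union of the later groups. Then $U_{GG}$ is the block Cholesky factor of
$$R^G=R_{GG}-R_{GG'}R_{G'G'}^{-1}R_{G'G}=R_{GG}+O(\varepsilon^2).$$
Moreover $Q_{GG}=(R^G)^{-1/2}U_{GG}=U_{GG}+O(\varepsilon)$. Since $|G|\le w$, (5.7) gives $\|R^G-\hat R_{GG}\|=O(\varepsilon^{3/2})$. By (5.2),
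$$\|(Q_{GG}-\hat U_G)x_G\|=O\big(\varepsilon+\varepsilon^{3/2}\log(6N)\big)\|x_G\|=O(\varepsilon^{1/2})\|x_G\|.$$
Summing the squares over $G$ proves the claim. It follows that $Ax=U_{\mathcal Q}(R)\hat Ux+o(1)$.

Two consecutive groups together contain more than $w$ features. So the number of groups satisfies $J\le2p/w+1\le3p/(n\varepsilon^4)$. By (5.1) for the partition $\mathcal Q$,
$$\angle(Ax,\hat Ux)\le\frac{\varepsilon+o(\varepsilon^2)}\pi\log J+o(1)\le\lambda_2+o(1).$$
The singular values of $\hat U$ and of $A$ are $1+O(\varepsilon)$. For $L=\hat U^{-1}\hat D^{-1}$ we therefore have $\Sigma=I+O(\varepsilon)$ and
$$\angle(LC^{1/2}x,x)\le\lambda_2+o(1).\tag{5.8}$$
Take $x=\theta/\Delta$, and apply Lemma 5.2 with $\lambda=\min(\lambda_2,\pi/2)$ and $\eta=o(1)$. This gives $\sup\mathbb E\,\mathcal C(g^B)\le\Psi(\lambda_2)+o(1)$.

**Step 4: $\ell^q$ balls.** By Hölder's inequality the class in point 3 contains $\Omega(s,s,\varepsilon)$, so the lower bounds carry over.

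Choose integers $K\to\infty$ so slowly that $\varepsilon\log K\to0$ and $Ks\log p/n\to0$. Let $x$ keep the $Ks$ entries of $\theta$ that are largest in absolute value. Every other entry is at most $(Ks)^{-1/q}\|\theta\|_q$ in absolute value, so
$$\|\theta-x\|\le(Ks)^{1/2-1/q}\|\theta\|_q\le\Delta K^{1/2-1/q}\to0.$$
Bounds (5.6) and (5.8) apply to $x$ with $Ks$ in place of $N$, and this does not change $\lambda_1$. For both procedures the singular values of $LC^{1/2}$ tend to one, so $\nu=LC^{1/2}x+o(1)$. Lemma 5.2, with $S$ the support of $x$ and $Ks$ in place of $s$, gives the same upper limits. ∎

### 5.3 Proof of Lemma 5.1 and Theorem 5.1

**Step 1: Lemma 5.1(a) and (b).** Let $R^{(b)}$ be the Schur complement in $R$ of the blocks after $b$. Block elimination from the last block gives
$$U_{bb}=(R^{(b)}_{bb})^{1/2},\qquad U_{ab}=R^{(b)}_{ab}U_{bb}^{-1}\quad(a<b).$$
These formulas show that $U$ exists, is unique and is smooth in $R$. The inverse of $R^{(b)}$ is a principal submatrix of $R^{-1}$, so $\|R^{(b)}-I\|\le\varepsilon$. Part (a) follows.

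The matrix $Q=U_{\mathcal Q}(R)^{-1}U$ is orthogonal and block upper triangular for $\mathcal Q$, hence block diagonal. On a block that was not merged, the formula for $U_{bb}$ is the same for both partitions. This proves (b).

**Step 2: Lemma 5.1(c).** Merge each run of consecutive blocks that $x$ does not meet. By (b), this changes neither $U_{\mathcal P}(R)x$ nor $U_{\mathcal P}(R')x$. We may thus assume that the blocks are numbered $1,\dots,J$ with $J\le2N+1$.

For a matrix $K$, let $T(K)$ have blocks $\mathrm{sign}(b-a)K_{ab}$. We recall the classical bound on $T$. Let $Z$ be the diagonal matrix equal to $a-(J+1)/2$ on block $a$, and put $K(t)=e^{-itZ}Ke^{itZ}$. For integers $j$ we have $\mathrm{sign}(j)=\pi^{-1}\int_0^\pi\sin(jt)\cot(t/2)\,dt$. Hence
$$T(K)=\frac1\pi\int_0^\pi\frac{K(t)-K(-t)}{2i}\cot(t/2)\,dt.$$
Since $\|K(t)-K(-t)\|\le2\|K\|\min(1,Jt)$ and $\cot(t/2)\le2/t$,
$$\|T(K)\|\le\frac2\pi\big(1+\log(\pi J)\big)\|K\|.$$

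Now put $R_t=R'+t(R-R')$, $U_t=U_{\mathcal P}(R_t)$ and $M=U_t^{-1}\dot U_t$. The matrix $M$ is block upper triangular. Its symmetric part is
$$K=\tfrac12U_t^{-1}(R-R')U_t^{-\top},\qquad\|K\|\le\frac{\|R-R'\|}{2(1-\varepsilon)}.$$
Therefore $M-K-T(K)$ is block diagonal, with blocks $M_{aa}-K_{aa}$.

To bound $M_{aa}=(U_t)_{aa}^{-1}(\dot U_t)_{aa}$, take a unit eigenvector $v$ of the symmetric matrix $(\dot U_t)_{aa}$, with eigenvalue $\beta$. Then $v^\top K_{aa}v=\beta\,v^\top(U_t)_{aa}^{-1}v$, so $|\beta|\le\sqrt{1+\varepsilon}\,\|K\|$. Thus $\|M_{aa}\|\le\sqrt3\|K\|$, and
$$\|M\|\le\Big(\frac1\pi\log N+c\Big)\frac{\|R-R'\|}{1-\varepsilon}.$$
Integrating $\dot U_tx=U_tMx$ gives (5.2).

For (5.1), take $R'=I$. The angular speed of $U_tx$ is at most
$$\frac{\|U_tMx\|}{\|U_tx\|}\le\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\,\|M\|.$$
So $\angle(Ux,x)\le(1+c\varepsilon)(\varepsilon/\pi)\log N+c\varepsilon$. This implies (5.1) when $(\varepsilon/\pi)\log N\le\pi$. Otherwise (5.1) is trivial.

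**Step 3: points 1 and 2 of Theorem 5.1.** Index the blocks by the value of $\lfloor\log d_i\rfloor$. Since $\|A\|$ and $\|U\|$ are at most $\sqrt{3/2}$, we may assume that $\varepsilon$ is below a small constant. Summing over block diagonals shows that
$$\|X_{ab}\|\le\kappa e^{-|a-b|/2}\ \text{ for all }a,b\quad\Longrightarrow\quad\|X\|\le c\kappa.\tag{5.9}$$

We have $(1-\varepsilon)D^2\preceq DRD\preceq(1+\varepsilon)D^2$. The square root is operator monotone, so
$$D^{1/2}AD^{-1/2}=D^{-1/2}(DRD)^{1/2}D^{-1/2}=I+O(\varepsilon).$$
The block $(a,b)$ of $D^{1/2}(U-I)D^{-1/2}$ vanishes for $a>b$. By Lemma 5.1(a), it has norm at most $c\varepsilon e^{-(b-a)/2}$ for $a\le b$. So (5.9) gives $D^{1/2}UD^{-1/2}=I+O(\varepsilon)$.

The matrix $Q=U^{-1}A$ is orthogonal, because $AA^\top=UU^\top$. The two preceding estimates give
$$D^{1/2}QD^{-1/2}=I+O(\varepsilon).$$
Taking the inverse transpose gives
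$$D^{-1/2}QD^{1/2}=I+O(\varepsilon).$$
Together these imply $\|(Q-I)_{ab}\|\le c\varepsilon e^{-|a-b|/2}$. By (5.9), $\|Q-I\|\le c\varepsilon$, which proves point 1. Point 2 follows from point 1 and (5.1).

**Step 4: point 3 of Theorem 5.1.** Hilbert's inequality [13] states that the matrix with entries $1/(i-j)$ for $i\ne j\in\mathbb Z$ and zero diagonal has norm at most $\pi$ on $\ell^2(\mathbb Z)$. Hence $\|B\|\le1$ and $\|R_0-I\|\le\eta+\eta^2$. For the last claim we may assume that $\eta$ is below a small constant.

Let $\Lambda$ be the $k\times k$ matrix with $\Lambda_{ij}=1/(j-i)$ for $j>i$, and zero otherwise. Then $B=(\Lambda^\top-\Lambda)/\pi$. Put $W=(\Lambda+\Lambda^\top)/\pi$ and
$$M=\frac\eta\pi\begin{pmatrix}0&\Lambda\\-\Lambda&0\end{pmatrix}=K+\Theta,\qquad K=\frac\eta2\begin{pmatrix}0&B^\top\\B&0\end{pmatrix},\qquad\Theta=\frac\eta2\begin{pmatrix}0&W\\-W&0\end{pmatrix}.$$
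Here $K$ is symmetric with $\|K\|\le\eta/2$, and $\Theta$ is skew-symmetric. The blocks of $\mathcal P$ are the pairs $\{j,k+j\}$, and $M$ is strictly block upper triangular. Hence
$$e^M=U_{\mathcal P}(R'),\qquad R'=e^Me^{M^\top}.$$

We show that $R'=R_0+O(\eta^2)$. We have
$$(\Lambda\Lambda^\top)_{ij}=\sum_{\max(i,j)<l\le k}\frac1{(l-i)(l-j)},\qquad(\Lambda^\top\Lambda)_{ij}=\sum_{1\le l<\min(i,j)}\frac1{(l-i)(l-j)}.$$
If the first sum is extended to $+\infty$ and the second to $-\infty$, the substitution $l\mapsto i+j-l$ makes them equal. Thus
$$\Lambda\Lambda^\top-\Lambda^\top\Lambda=\Gamma_-\Gamma_-^\top-\Gamma_+\Gamma_+^\top,$$
where $\Gamma_-$ and $\Gamma_+$ have entries $1/(i-l)$, with $1\le i\le k$ and with $l\le0$ and $l>k$ respectively. Both have norm at most $\pi$. It follows that
$$2\|\Theta K-K\Theta\|=\|MM^\top-M^\top M\|\le\eta^2.$$
The matrices $e^{t\Theta}$ are orthogonal. For $0\le t\le1$, differentiation in $t$ and Duhamel's formula give, respectively,
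$$\|e^{t\Theta}Ke^{-t\Theta}-K\|\le\eta^2/2,\qquad\|e^{tM}-e^{t\Theta}\|\le e^{\|K\|}-1\le\eta.$$
Therefore
$$R'=I+2\int_0^1e^{tM}Ke^{tM^\top}dt=I+2K+O(\eta^2)=R_0+O(\eta^2).$$
By point 1, (5.2) and the assumption $\eta\log k\le\pi^2/2$,
$$\|A(D_0,R_0)-e^\Theta\|\le c\eta+c\eta^2\log(2k)\le c\eta.$$

The $j$-th row sum of $\pi W$ is $\log j+\log(k+1-j)+O(1)$. Since $k^{-1}\sum_{j\le k}\log^2(k/j)\le2$, we get $\|(\eta/2)Wu-\lambda u\|\le c\eta$. So the curve $v(t)=(u\cos t\lambda,-u\sin t\lambda)$ satisfies $\|\dot v-\Theta v\|\le c\eta$. Integrating the derivative of $e^{-t\Theta}v(t)$ gives $\|e^\Theta(u,0)-v(1)\|\le c\eta$. ∎

### 5.4 Proof of Proposition 2.1

The case $\varepsilon=0$ is trivial, so assume $\varepsilon>0$. We spread each of the last $k$ coordinates of the example in Theorem 5.1 over many features, with random signs.

**Step 1: the family.** Fix an integer $1\le k\le\min(N,p/2)$, and put
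$$p'=\lfloor p/k\rfloor-1,\qquad\eta=\min\Big\{\varepsilon-2\varepsilon^2,\frac{\pi^2}{2\log k}\Big\},\qquad\lambda=\frac\eta\pi\log k,$$
with the convention $1/0=\infty$. Divide the features into $k$ *visible* features $j$, then $kp'$ *hidden* features $(j,l)$ with $j\le k$ and $l\le p'$, and the remaining ones. Let $D$ be diagonal, equal to $e^j$ on the features $j$ and $(j,l)$, and to $e$ on the remaining ones.

For $\omega\in\{-1,1\}^{k\times p'}$, define an isometry $E_\omega:\mathbb R^{2k}\to\mathbb R^p$ as follows. The vector $E_\omega(x,z)$ equals $x_j$ on feature $j$, equals $\omega_{jl}z_j/\sqrt{p'}$ on feature $(j,l)$, and vanishes elsewhere. Set
$$R_\omega=I+E_\omega(R_0-I)E_\omega^\top,\qquad C_\omega=DR_\omega D,$$
$$\theta=\Delta E_\omega(u,0),\qquad\mu_1=-\mu_0=\tfrac12C_\omega^{1/2}\theta.$$
The vector $\theta$ does not depend on $\omega$ and has $k$ nonzero entries. The diagonal of $R_\omega$ does not depend on $\omega$ and lies in $[1,1+\eta^2]$. Hence
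$$\|\mathrm{Corr}(C_\omega)-I\|\le\|R_\omega-\mathrm{diag}R_\omega\|\le\eta+2\eta^2\le\varepsilon.$$
All these pairs therefore belong to $\Omega(s,N,\varepsilon)$.

Since $DE_\omega=E_\omega D_0$, we have $C_\omega E_\omega=E_\omega D_0R_0D_0$, and the same relation holds for the square roots. Thus
$$D^{-1}m=E_\omega(x,z),\qquad(x,z)=\Delta A(D_0,R_0)(u,0).\tag{5.10}$$
Put $h=z-\eta Bx$. By point 3 of Theorem 5.1,
$$\|x-\Delta u\cos\lambda\|+\|h+\Delta u\sin\lambda\|\le c\eta.\tag{5.11}$$
Since $\lambda\le\eta\sqrt k$, this gives
$$\|h\|\le c(\lambda+\eta),\qquad\max_j|h_j|\le c\eta.\tag{5.12}$$
We also have
$$\|x\|\le\Delta\cos\lambda+c\eta\lambda.\tag{5.13}$$
For $\lambda\ge\pi/4$, this is immediate from (5.11). For $\lambda<\pi/4$, use the identity $\Delta^2=(x,z)^\top R_0^{-1}(x,z)=\|x\|^2+\|h\|^2$. With (5.11) it gives $\|x\|^2\le\Delta^2\cos^2\lambda+c\eta\lambda$, and (5.13) follows.

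**Step 2: the posterior.** Take $k=\min(N,\lfloor p/n\rfloor)$, so that $p'\ge n-1$, and draw $\omega$ uniformly. Multiply all observations by the known matrix $D^{-1}$, and code the classes by $y=\pm1/2$. The features that are neither visible nor hidden are independent noise and act only as randomization.

The visible part $V$ of an observation has law $\mathcal N(yx,I)$. Given $V$, $y$ and $\omega$, the hidden features are independent, with
$$H_{jl}\sim\mathcal N\big(\omega_{jl}f_j(V,y),1\big),\qquad f(V,y)=\frac{\eta BV+yh}{\sqrt{p'}}.$$
By (5.12), for either value of $y$ and for $V$ drawn from either class,
$$\mathbb Ef_j(V,y)^2\le c\eta^2/p'.\tag{5.14}$$

Given the learning set $(V^i,H^i,y^i)_{i\le n}$, the signs are independent. The posterior probability of $\omega_{jl}=\pm1$ is proportional to $e^{\pm\xi_{jl}}$, where
$$\xi_{jl}=\sum_{i\le n}f_j(V^i,y^i)H^i_{jl}.$$
Given $\omega$ and the $V^i$, the variable $\xi_{jl}$ has law $\mathcal N(\omega_{jl}\zeta_j,\zeta_j)$, where $\zeta_j=\sum_if_j(V^i,y^i)^2$. Hence
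$$\mathbb E\min(1,\xi_{jl}^2)\le\mathbb E\min(1,\zeta_j+\zeta_j^2)\le2\,\mathbb E\zeta_j\le c\eta^2.\tag{5.15}$$

**Step 3: the hidden features of the test observation.** Let $\varphi_{\xi,\beta}$ be the density of the mixture of $\mathcal N(\beta,1)$ and $\mathcal N(-\beta,1)$ with weights proportional to $e^\xi$ and $e^{-\xi}$. Given the learning set, the class $y$ and the visible part $V$ of the test observation, its hidden part has the product density
$$\Pi_y=\bigotimes_{j,l}\varphi_{\xi_{jl},f_j(V,y)}.$$

The score of $\varphi_{\xi,\beta}$ with respect to $\beta$, at the point $v$, is $v\tanh(\xi+\beta v)-\beta$. It is a conditional expectation of a standard normal variable, so the Fisher information is at most $1$. It is also bounded in absolute value by $|\xi||v|+|\beta|(v^2+1)$. We use the second bound when $|\xi|\le1$ and $|\beta|\le1$, and the first otherwise. The Fisher information is therefore always at most $c(\min(1,\xi^2)+\beta^2)$. Integrating $\partial_\beta\sqrt{\varphi_{\xi,\beta}}$ gives
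$$\int\big(\sqrt{\varphi_{\xi,\beta}}-\sqrt{\varphi_{\xi,\beta'}}\big)^2\le c(\beta-\beta')^2\big(\min(1,\xi^2)+\beta^2+\beta'^2\big).$$

The squared Hellinger distance is subadditive over products and dominates the squared total variation distance. Also $f_j(V,\frac12)-f_j(V,-\frac12)=h_j/\sqrt{p'}$. With $V$ drawn from class $1$, (5.14) and (5.15) yield
$$\mathbb E\,\mathrm{TV}(\Pi_{1/2},\Pi_{-1/2})\le\Big(c\sum_{j,l}\frac{h_j^2}{p'}\,\eta^2\Big)^{1/2}\le c\eta\|h\|.\tag{5.16}$$

**Step 4: conclusion.** Consider any rule. If the hidden part of a test observation from class $1$ is drawn from $\Pi_{-1/2}$ instead of $\Pi_{1/2}$, the average error changes by at most (5.16). After this change, the hidden part is generated from $V$ and the learning set by a kernel that does not depend on the class. The learning set is independent of the test pair $(y,V)$. So the rule becomes a randomized test between $\mathcal N(x/2,I)$ and $\mathcal N(-x/2,I)$, and its error is at least $\Phi(-\|x\|/2)$. By (5.12) and (5.13),
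$$\sup_\omega\mathbb E\,\mathcal C(\hat g)\ge\Phi(-\|x\|/2)-c\eta\|h\|\ge\Psi(\lambda)-c\eta(\lambda+\eta).$$

Finally, $N_*/2\le k\le N_*$, so $(1-2\varepsilon)(\lambda_*-\varepsilon)\le\lambda\le\lambda_*$. Since $0\le\Psi'(t)\le ct$ on $[0,\pi/2]$, we get $\Psi(\lambda)\ge\Psi(\lambda_*)-c\varepsilon\lambda_*$. ∎

### 5.5 Proof of the lower bound for Procedure 1

Work in the regime of point 2 of Theorem 3.1. There is nothing to prove if $\lambda_1=0$. Otherwise, take any member of the family in Step 1 of Section 5.4, now with $k=N$. Then $\lambda\to\min(\lambda_1,\pi/2)$. Since $N=o(n)$, we have $Np'\ge p/2$ for large $n$.

On the event (5.5) we have $\Sigma=I+o(1)$. By (5.10) and (5.11),
$$\nu=\hat D^{-1}m=\Delta(v_1\cos\lambda-v_2\sin\lambda)+o(1),$$
where $v_1=E_\omega(u,0)$ and $v_2=E_\omega(0,u)$ are unit vectors and $\|v_2\|_\infty^2\le2/p$.

The set $I^*$ in the proof of Lemma 5.2 has at most $4\|\nu\|^2/\tau^2\le cn/\log p$ elements. Hence $\|(v_2)_{I^*}\|\to0$. With probability tending to one, $\hat\nu$ is supported in $I^*$, and then
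$$\cos\alpha\le(1+o(1))\frac{\|\nu_{I^*}\|}\Delta\le\cos\lambda+o(1).$$
By (5.4), $\mathbb E\,\mathcal C(g^U)\ge\Psi(\lambda_1)-o(1)$. This completes the proof of Theorem 3.1. ∎
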